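# How Much PageRank Does FrogWild Capture? Upper and Lower Bounds under Edge Erasures

Claude

*Autonomous unpublished manuscript*

## Abstract

FrogWild looks for $k$ vertices of high PageRank using $N$ random walks that are correlated by partial synchronization. We show that its published accuracy guarantee is vacuous on every graph once the failure probability satisfies $\delta\le 1-p_s^2$, where $p_s$ is the synchronization probability. Working in the same edge erasure model, with every vertex keeping at least one out-edge, we prove that the mass missed after $t$ steps is
$$O\Big((1-p_T)^{t+1}+\sqrt{\mu\,\big(k\ln(4/\mu)+\ln(4/\delta)\big)\,(1/N+\kappa)}\Big).$$
Here $\mu$ is the optimal mass, $p_T$ is the teleportation probability, and $\kappa$ measures the largest load per surviving edge.

For FrogWild's standard erasure rule and fixed $p_s,p_T\in(0,1)$, the square-root term is optimal up to constants in the worst case, provided $\mu$, $\delta$ and the relative error are small. For the same rule, fixed $\delta$, and enough walkers and steps, we also determine the worst-case fraction of $\mu$ captured over all directed graphs. As $\mu\to0$, it is
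$$\exp\Big(-(1+o(1))\,\frac{(\ln\ln(1/\mu))^2}{2\ln(1/(1-p_T))}\Big).$$

## 1. Introduction

Graph engines store a vertex as several mirrors on different machines, and they spend much of their network traffic keeping those mirrors synchronized. FrogWild, due to Mitliagkas, Borokhovich, Dimakis and Caramanis [1], reduces this cost when the task is to find $k$ vertices of high PageRank. It releases $N$ random walkers, called *frogs*, and synchronizes each mirror only with probability $p_s$. Frogs that share a vertex see the same reduced set of edges, so their samples are dependent.

The main theorem of [1] models this by random edge erasures. It states that, with probability $1-\delta$, the output misses at most
$$\epsilon_0=\sqrt{\frac{(1-p_T)^{t+1}}{p_T}}+\sqrt{\frac k\delta\Big[\frac1N+(1-p_s^2)\,p_\cap(t)\Big]}\tag{1}$$
of the optimal mass $\mu$. Here $p_\cap(t)$ is the probability that two independent PageRank walks, started uniformly, meet within $t$ steps.

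Whenever $\delta\le1-p_s^2$, however, $\epsilon_0\ge\mu$ on every graph (Proposition 1). The experiments with partial synchronization in [1] include $p_s=0.7$, $0.4$ and $0.1$. For these values, (1) promises nothing even at confidence $1/2$. In this paper we give guarantees for this regime, together with lower bounds.

**Contributions:** Our first result strengthens the main theorem of [1] for every erasure model that leaves each vertex at least one out-edge. The correlated frogs obey, up to constants, the exponential moment bound of $\min(N,1/\kappa)$ independent samples, for an explicit parameter $\kappa$. The resulting error bound is logarithmic in $1/\delta$ and shrinks with $\mu$. For fixed $p_T$, it never exceeds a constant times (1). On undirected graphs with $n$ vertices, under the standard erasure rule, $1/\kappa=\Omega(p_Tp_sn)$. Partial synchronization then costs only a constant factor in the bound as long as $N\le p_Tp_sn$.

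Our second result needs no assumption on the graph. Under the standard rule, with $p_s$, $p_T$ and $\delta$ fixed, $O((k/\mu)\log(2/\mu))$ frogs and $O(\log(2/\mu))$ steps capture a fraction $\exp(-O((\log\log(16/\mu))^2))$ of the optimum.

Finally, we prove lower bounds for the standard rule. They match the first result up to constants depending on $p_s$ and $p_T$, when $\mu$, $\delta$ and the relative error are small. They match the second result including the leading constant in the exponent. In particular, for every fixed $p_s\in(0,1)$, letting $N$ and $t$ grow does not give a constant-factor approximation on all graphs.

### 1.1 Notation

We abbreviate $\alpha=p_T\in(0,1)$, $\beta=1-\alpha$ and $p=p_s$. The uniform distribution on the vertices is $u$. We write $x(S)=\sum_{i\in S}x(i)$, $\langle x,f\rangle=\sum_ix(i)f(i)$ and $z_+=\max(z,0)$. The norm $\|\cdot\|$ is Euclidean and $P'$ is the transpose of $P$. Powers, exponentials and inequalities of vectors are entrywise. Throughout, $t\ge1$, $1\le k\le n$ and $0<\delta<1$.

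## 2. Problem and Main Results

We recall the problem and the process, and then state the upper bounds. Lower bounds are in Section 3 and proofs are in Appendix B.

### 2.1 Problem Formulation

Let $G$ be a directed graph on $n$ vertices, with loops allowed and all out-degrees $d_v\ge1$. Put $P_{iv}=1/d_v$ if $v\to i$ is an edge, and $P_{iv}=0$ otherwise. Thus $P'f(v)$ is the average of $f$ over the successors of $v$.

**Definition 1 (PageRank).** The PageRank vector $\pi$ is the invariant distribution of $Q=\beta P+\frac\alpha n1_{n\times n}$. Equivalently,
$$\pi=\alpha\sum_{s\ge0}x_s,\qquad x_s=\beta^sP^su.$$

**Definition 2 (Mass Captured [1]).** For a distribution $y$, let $\mu_k(y)=\pi(S)$, where $S$ indexes the $k$ largest entries of $y$. Ties are broken arbitrarily. We write $\mu=\mu_k(\pi)$, and $S^*$ for a $k$-set with $\pi(S^*)=\mu$.

### 2.2 Algorithm

We study the process analyzed in [1], which abstracts mirrors by edge erasures. At each time $s$, each vertex $v$ keeps a random nonempty set $R_{s,v}$ of its successors. Appendix A lists the assumptions on these sets. In the *standard model*, each edge is kept independently with probability $p$, and one uniformly random edge is restored if none is kept.

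Given the erasures, the $N$ frogs move independently from uniform starting vertices. At time $s<t$, a frog at $v$ stops with probability $\alpha$. Otherwise it jumps to a uniform element of $R_{s,v}$. All remaining frogs stop at time $t$. The estimator $\hat\pi_N$ is the empirical distribution of the stopping places.

### 2.3 Main Result

A heavily loaded vertex does little harm if it reliably keeps many edges. We quantify this as follows.

**Definition 3 (Width and Load).** A number $w_v\ge1$ is a *width* of $v$ if $\mathbb P(|R_{s,v}|<w_v)\le e^{-w_v}$ for all $s$. If no out-edge of $v$ is ever erased, we take $w_v=\infty$. Given widths, put
$$\kappa=\frac1\alpha\max_{s<t,\;v}\frac{x_s(v)}{w_v}\;\le\;\frac1{\alpha^2}\max_v\frac{\pi(v)}{w_v},\qquad\qquad \eta=(1-p^2)\sum_{s<t}\|x_s\|^2 .$$

The value $w_v=1$ is always a width. In the standard model we use $w_v=\max(1,pd_v/4)$ wherever erasures can occur.

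**Theorem 1 (Main Theorem).** *Consider any graph and any edge erasure model as in Definition 4. Let $\Lambda=k\ln(4/\mu)+\ln(4/\delta)$. With probability at least $1-\delta$, we have $\mu_k(\hat\pi_N)\ge\mu-\epsilon$, where*
$$\epsilon=2\beta^{t+1}+10\sqrt{\frac{\mu\Lambda}N}+\min\Big\{114\sqrt{\mu\Lambda\kappa},\ \sqrt{8k\eta/\delta}\Big\}.\tag{2}$$

The first entry of the minimum is the new estimate. The second is a variance bound in the style of [1], included to cover values of $p$ very close to $1$. We have not optimized the constants.

**Proposition 1 (Comparison).** *We always have $\epsilon\le C\epsilon_0/\sqrt\alpha$ for an absolute constant $C$. If $\delta\le1-p^2$, then $\epsilon_0\ge\mu$.*

**Remark (Scaling).** By (2), a relative error $\gamma$ is achieved once $\beta^{t+1}\le\gamma\mu/4$ and $\min(N,1/\kappa)\ge C\Lambda/(\gamma^2\mu)$. Even without erasures, (1) requires $N\ge k/(\delta\gamma^2\mu^2)$.

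**Corollary 1 (Balanced Graphs).** *Consider the standard model with $p>0$. Suppose every vertex $v$ has in-degree at most $d_v/\beta$, as in any undirected or Eulerian graph. Let $d_{\min}=\min_vd_v$. Then $\kappa\le4/(\alpha pnd_{\min})$. Hence $\mu_k(\hat\pi_N)\ge(1-\gamma)\mu$ with probability at least $1-\delta$ whenever*
$$\beta^{t+1}\le\frac{\gamma\mu}4\qquad\text{and}\qquad\min\{N,\ \alpha pnd_{\min}\}\ge\frac{C\Lambda}{\gamma^2\mu},$$
*where $C$ is an absolute constant.*

For example, suppose the top $k$ vertices of such a graph have average PageRank at least $n^{-1/2}$, and fix $\alpha,\gamma,\delta$. Then $p$ can be as small as order $n^{-1/2}\log n$.

On a general directed graph, $\kappa$ can be too large for (2) to help. The next theorem applies regardless.

**Theorem 2 (Arbitrary Graphs).** *Consider the standard model with fixed $\alpha,p\in(0,1)$. There is a constant $C=C(\alpha,p)$ such that the following holds for every graph, $k$ and $\delta$. Suppose*
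$$\beta^{t+1}\le\frac\mu2\qquad\text{and}\qquad N\ge C\,\frac k\mu\,\ln\frac2\delta\,\ln\frac2{\mu\delta}.$$
*Put $\Gamma=\ln\ln\frac{16}{\mu\delta}$. Then, with probability at least $1-\delta$,*
$$\mu_k(\hat\pi_N)\ge\mu\,\exp\Big(-\frac{\Gamma^2}{2\ln(1/\beta)}-C\,\Gamma\ln(2\Gamma)\Big).$$

### 2.4 Prior Work

The process, the erasure model and the accuracy metric come from [1]. We know of no later accuracy analysis of this model.

Independent walks are well understood. Avrachenkov et al. analyze Monte Carlo PageRank in [2]. In [3] they show that a relaxed top-$k$ set can be found with a number of walks roughly inverse to the $k$-th largest score, up to a logarithm. Borgs et al. [4] identify the vertices above a PageRank threshold in sublinear time. Yang et al. [5] determine the query complexity of PageRank estimation in a range of norms, and their Euclidean bound gives a captured-mass error of order $\sqrt{k/N}$. Distribution-dependent sup-norm bounds for independent samples, which relate to our case $k=1$, appear in [6, 7]. The first two terms of (2) are therefore of a familiar kind. None of these results allows shared erasures, which are our subject.

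The frogs are random walks in an environment that is independent across space and time. Such walks have been studied extensively on lattices; see [8]. We also use several classical ideas. The backward recursion in Lemma 3 parallels the duality between coalescing walks and the voter model [9]. Lemma 2 uses Hoeffding's comparison theorem [10], and Lemma 5 uses the method of mixtures [11]. Theorem 3 follows the usual reduction to hypothesis testing [12]. Hiding a small bias in independently chosen edges is also the basis of a lower bound in [5].

## 3. Lower Bounds

Both results concern the standard model with fixed $\alpha,p\in(0,1)$. The constants $c,C>0$ depend only on $\alpha$ and $p$.

The first shows that the dependence on $k,\mu,\delta,N$ and $\kappa$ in Theorem 1 cannot be improved, even by processing the trajectories differently.

**Theorem 3 (Additive Error).** *Let $k,a,N,t\ge1$ and $M\ge64$ be integers, let $\delta\le1/16$, and put $n=kM(a+2)$. Suppose*
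$$\min(n,N)\ge CM\big(k\ln M+\ln(1/\delta)\big).$$
*Take any rule that selects a $k$-set $\hat S$ from the frogs' trajectories alone. There is an $n$-vertex graph with $\beta/(2M)\le\mu\le1/M$ and $\kappa=1/(\alpha n)$ on which, with probability at least $\delta$,*
$$\pi(\hat S)\le\mu-c\sqrt{\mu\Lambda(1/N+\kappa)}.$$

The second shows that the loss in Theorem 2 does occur.

**Theorem 4 (Approximation Ratio).** *For every $k$ there are graphs $G_\ell$, with $\mu\to0$ as $\ell\to\infty$, that have the following property. Put $\Gamma_0=\ln\ln(1/\mu)$. For all $t>\ell$ and all $N$ sufficiently large in terms of $G_\ell$, with probability tending to $1$ as $\ell\to\infty$,*
$$\mu_k(\hat\pi_N)\le\mu\,\exp\Big(-\frac{\Gamma_0^2}{2\ln(1/\beta)}+C\,\Gamma_0\ln\Gamma_0\Big).$$

The leading term in Theorems 2 and 4 is the same for every fixed $p\in(0,1)$. At $p=1$, by contrast, Theorem 1 gives a ratio tending to $1$ as $N$ and $t$ grow.

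## Appendix A. Edge Erasure Model

**Definition 4 (Edge Erasure Model).** The sets $R_{s,v}$ satisfy the following conditions.

1. They are nonempty, and independent across pairs $(s,v)$.
2. Given its size, $R_{s,v}$ is a uniformly random subset of the successors of $v$.
3. Any two distinct successors of $v$ both lie in $R_{s,v}$ with probability at least $p^2$.

Condition 3 follows from the assumptions in [1] on the marginal and conditional probabilities of keeping an edge. Nonemptiness ensures that a single frog follows $P$, which the analysis in [1] also relies on. It excludes the variant mentioned there in which frogs can be lost.

**Example (Standard Model).** This is the rule called "At Least One Out-Edge Per Node" in [1], which that paper adopts for its experiments. It satisfies Definition 4, with $|R_{s,v}|=\max(1,\mathrm{Bin}(d_v,p))$. The Chernoff bound gives
$$\mathbb P\big(\mathrm{Bin}(d,p)<pd/4\big)\le e^{-9pd/32}\le e^{-pd/4},$$
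so $\max(1,pd_v/4)$ is a width.

## Appendix B. Theorem Proofs

### B.1 Proof of Theorem 1

We first treat truncation and erasures with infinitely many frogs, and then add sampling.

**Process 1 (Fluid Process).** Let $W_{s,v}$ be the uniform distribution on $R_{s,v}$. Define
$$X_0=u,\qquad X_{s+1}=\beta\sum_vX_s(v)W_{s,v},\qquad q=\alpha\sum_{s<t}X_s+X_t .$$

Given the erasures, $X_s(v)$ is the probability that a frog is alive at $v$ at time $s$, and the stopping places are independent samples from $q$. Conditions 1 and 2 give $\mathbb EX_s=x_s$. Hence
$$\mathbb Eq=\pi^t:=\alpha\sum_{s<t}x_s+x_t=Q^tu.$$

**Lemma 1 (Mixing Loss).** *For every set $S$, $|\pi^t(S)-\pi(S)|\le\beta^{t+1}$.*

*Proof.* We have $\pi-\pi^t=\alpha\sum_{s>t}x_s-\beta x_t$. This is a difference of two nonnegative vectors, each of total mass $\beta^{t+1}$. ∎

**Lemma 2 (One Vertex).** *If $\|g\|_\infty\le w_v/4$, then*
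$$\ln\mathbb Ee^{\langle W_{s,v},g\rangle}\le P'g(v)+\frac2{w_v}P'(g^2)(v).$$

*Proof.* The case $w_v=\infty$ is trivial. Write $w=w_v$, $r=|R_{s,v}|$, $g_0=g-P'g(v)$ and $Y=\langle W_{s,v},g_0\rangle$. Then $|g_0|\le w/2$, and $\sigma^2:=P'(g_0^2)(v)\le P'(g^2)(v)$.

Hoeffding's comparison theorem [10, Theorem 4] states that a continuous convex function of the sum of a sample from a finite population has no larger mean without replacement than with replacement. We combine it with $e^z\le1+z+z^2$ for $|z|\le1$. For $r\ge w$, this gives
$$\mathbb E[e^Y\mid r]\le(1+\sigma^2/r^2)^r\le e^{\sigma^2/w}.$$
For $r<w$, Jensen's inequality and Taylor's theorem give
$$\mathbb E[e^Y\mid r]\le P'(e^{g_0})(v)\le1+\tfrac12\sigma^2e^{w/2}.$$
The second case has probability at most $e^{-w}$. Therefore
$$\mathbb Ee^Y\le e^{\sigma^2/w}+\tfrac12\sigma^2e^{-w/2}\le e^{\sigma^2/w}+\sigma^2/w\le e^{2\sigma^2/w}.\qquad∎$$

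The random loads $X_s(v)$ may be far above their means, so Lemma 2 cannot be applied to them directly. We instead average out the earliest erasures first, conditionally on all later ones. The test function becomes random, but the loads stay deterministic.

**Lemma 3 (Erasure Loss).** *If $16\kappa\|f\|_\infty\le1$, then $\ln\mathbb Ee^{\langle q,f\rangle}\le\langle\pi^t,f+32\kappa f^2\rangle$.*

*Proof.* If $\kappa=0$, nothing is erased and $q=\pi^t$. Otherwise put $a=16\kappa$ and define
$$h_t=f,\qquad h_s(v)=\alpha f(v)+\beta\langle W_{s,v},h_{s+1}\rangle .$$
Then $\langle q,f\rangle=\langle u,h_0\rangle$ and $|h_s|\le1/a$. Moreover, $h_s$ depends only on the erasures at times $\ge s$. Let $\Phi_s=\langle x_s,h_s+ah_s^2\rangle$.

For reals $y$ and $z$, Cauchy–Schwarz and $\beta\le(1-\alpha/2)^2$ give
$$(\alpha y+\beta z)^2\le\frac{\alpha^2y^2}{\alpha/2}+\frac{\beta^2z^2}{1-\alpha/2}\le2\alpha y^2+\beta(1-\alpha/2)z^2.$$
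Put $g=h_{s+1}+(1-\alpha/2)\,a\,h_{s+1}^2$. By the last display and Jensen's inequality,
$$\Phi_s\le\alpha\langle x_s,f+2af^2\rangle+\sum_v\beta x_s(v)\langle W_{s,v},g\rangle .$$

Condition on the erasures after time $s$. Then $g$ is fixed and the summands are independent. We have $|g|\le2|h_{s+1}|\le1/(8\kappa)$ and $x_s(v)/w_v\le\alpha\kappa$. Lemma 2 therefore applies to $\beta x_s(v)g$. It bounds the logarithm of the conditional exponential moment of the $v$-th summand by
$$\beta x_s(v)\,P'\big(g+8\alpha\kappa h_{s+1}^2\big)(v)=\beta x_s(v)\,P'\big(h_{s+1}+ah_{s+1}^2\big)(v).$$
These bounds sum to $\Phi_{s+1}$, because $x_{s+1}=\beta Px_s$. Hence
$$\mathbb Ee^{\Phi_s}\le e^{\alpha\langle x_s,f+2af^2\rangle}\,\mathbb Ee^{\Phi_{s+1}}.$$
Iterate, and use $\langle q,f\rangle\le\Phi_0$ and $\Phi_t\le\langle x_t,f+2af^2\rangle$. ∎

The next lemma is a version of the two-walker coupling in [1].

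**Lemma 4 (Two Frogs).** $\mathbb E\|q-\pi^t\|^2\le\eta$.

*Proof.* Average over the erasures. Two frogs at different vertices move independently according to $P$. Suppose both jump from one vertex of out-degree $d\ge2$, which keeps $r$ edges. They choose the same successor with probability $\mathbb E[1/r]$. By symmetry, their joint move is a common uniform step with probability $\theta$, and two independent uniform steps otherwise, where
$$\theta=\mathbb E\frac{d-r}{r(d-1)}\le1-\mathbb E\frac{r(r-1)}{d(d-1)}\le1-p^2.$$
Couple the pair with two independent erasure-free frogs until the first common step. The independent frogs are alive at the same vertex at time $s$ with probability $\|x_s\|^2$. So the coupling fails with probability at most $\eta$. Comparing the probabilities of a common stopping place gives $\mathbb E\|q\|^2\le\|\pi^t\|^2+\eta$. ∎

We now pass from exponential moments to captured mass. A union bound over all $k$-sets would introduce $\ln n$, so we average over random sets instead.

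**Lemma 5 (Selection Loss).** *Let $y$ be a distribution with $|y(S)-\pi(S)|\le b$ for all $k$-sets $S$. Let $\nu>0$, and let $\hat y$ be a random distribution such that*
$$\ln\mathbb Ee^{\langle\hat y-y,f\rangle}\le\nu\langle y,f^2\rangle\qquad\text{whenever }\|f\|_\infty\le1/\nu.\tag{3}$$
*Then $\mu_k(\hat y)\ge\mu-2b-10\sqrt{\mu\Lambda\nu}$ with probability at least $1-\delta/2$.*

*Proof.* We may assume $b\le\mu/2$ and $\nu\Lambda\le\mu$, since the claim is trivial otherwise. Every $k$-set then has $y(S)\le m:=\min(1,3\mu/2)$. Put
$$\lambda=\tfrac12\sqrt{\Lambda/(\nu\mu)}\le1/\nu,\qquad a=\nu\lambda^2,\qquad\theta=\tfrac m2e^{-am/k}\le\tfrac12 .$$
Let $\Delta=\hat y-y$ and $Z=\max_{|S|=k}\Delta(S)$. Since $\sum_i\Delta(i)=0$, we have $Z\ge0$.

Apply (3), in exponentiated form, to $f=\lambda1_A$. Average over a set $A$ containing each vertex independently with probability $\theta$. This gives
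$$\mathbb E\prod_i\big(1-\theta+\theta e^{\lambda\Delta(i)}\big)\le\prod_i\big(1+\theta(e^{ay(i)}-1)\big).$$

On the left, bound the factors in a set attaining $Z$ from below by $\theta e^{\lambda\Delta(i)}$. Bound the other factors from below by $e^{\theta\lambda\Delta(i)}$, using convexity. The product is then at least $\theta^ke^{(1-\theta)\lambda Z}\ge\theta^ke^{\lambda Z/2}$.

On the right, the $k$ largest entries of $y$ contribute at most $e^{am}$. Every other entry is at most $m/k$, so convexity gives $e^{ay(i)}-1\le(ky(i)/m)e^{am/k}$. Together these entries contribute at most $e^{k/2}$. Thus
$$\ln\mathbb Ee^{\lambda Z/2}\le k\ln(2/m)+2am+k/2\le k\ln(4/\mu)+2am.$$

By Markov's inequality, $\lambda Z\le2\Lambda+4am$ except with probability $\delta/4$. Similarly, (3) with $f=-\lambda1_{S^*}$ gives $-\lambda\Delta(S^*)\le\Lambda+am$ except with probability $\delta/4$. Since $am\le3\Lambda/8$, a top-$k$ set $\hat S$ of $\hat y$ then satisfies
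$$y(S^*)-y(\hat S)\le Z-\Delta(S^*)\le5\Lambda/\lambda=10\sqrt{\mu\Lambda\nu}.$$
Replacing $y$ by $\pi$ costs at most $2b$. ∎

*Proof of Theorem 1.* For $\|f\|_\infty\le N$, conditional independence of the frogs gives
$$\mathbb E\big[e^{\langle\hat\pi_N,f\rangle}\mid\text{erasures}\big]=\langle q,e^{f/N}\rangle^N\le e^{\langle q,\,f+f^2/N\rangle}.\tag{4}$$

Let $\nu=1/N+128\kappa$ and $\|f\|_\infty\le1/\nu$. Then $|f+f^2/N|\le2|f|$, so Lemma 3 applies to $f+f^2/N$. With (4), it yields (3) for $y=\pi^t$ and $\hat y=\hat\pi_N$. Lemmas 1 and 5 now give (2) with the first entry of the minimum, since $10\sqrt{128}<114$.

For the second entry, Lemma 4 gives $\|q-\pi^t\|\le\sqrt{2\eta/\delta}$ with probability at least $1-\delta/2$. Condition on erasures for which this holds. By (4), Lemma 5 applies with $y=q$, $\nu=1/N$ and $b=\beta^{t+1}+\sqrt{2k\eta/\delta}$.

Both bounds are deterministic numbers, so we may use the smaller one. ∎

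### B.2 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* We have $\beta^{t+1}\le\sqrt{\beta^{t+1}/\alpha}$. Also $\mu\Lambda\le3k/\delta$, because $z\ln(4/z)\le\ln4$ on $(0,1]$.

The sum $\sum_{s<t}\|x_s\|^2$ is the expected number of meetings of two independent erasure-free frogs while both are alive. Such a frog is a $Q$-walk stopped at its first teleportation, so the two meet with probability at most $p_\cap(t)$. Given that they meet, the expected number of meetings is at most $\sum_{j\ge0}\beta^{2j}\le1/\alpha$. Hence $\eta\le(1-p^2)p_\cap(t)/\alpha$, which proves the first claim.

For the second claim, consider only meetings of the $Q$-walks at time $t$. This gives
$$p_\cap(t)\ge\|\pi^t\|^2\ge\pi^t(S^*)^2/k.$$
If $\delta\le1-p^2$, it follows that $\epsilon_0\ge\beta^{t+1}+\pi^t(S^*)$, which is at least $\mu$ by Lemma 1. ∎

*Proof of Corollary 1.* We claim that $x_s(v)\le d_v/(nd_{\min})$ for all $s$ and $v$. This holds for $s=0$. If it holds at time $s$, then
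$$x_{s+1}(v)=\beta\sum_{i\to v}\frac{x_s(i)}{d_i}\le\frac{\beta\, d_{\mathrm{in}}(v)}{nd_{\min}}\le\frac{d_v}{nd_{\min}}.$$
Now use $w_v\ge pd_v/4$ and Theorem 1. ∎

### B.3 Proof of Theorem 2

We show two facts. First, some $k$-set receives a large tally. Second, a vertex of very small PageRank is unlikely to receive a large tally unless its frogs pass through a vertex with a still larger one. Together they force the output to contain vertices of substantial PageRank.

Implicit constants in this subsection depend only on $\alpha$ and $p$. We repeatedly use Jensen's inequality in the form
$$\mathbb Ee^{cY}\le(\mathbb Ee^Y)^c\qquad(0\le c\le1).\tag{5}$$

**Lemma 6 (A Large Tally Exists).** *Suppose $\beta^{t+1}\le\mu/2$, and let $m=\alpha\mu/(12\ln(2e/\delta))$. Then $\max_{|S|=k}q(S)>3m$ with probability at least $1-\delta/2$.*

*Proof.* Let $A$ be the complementary event, $\tau=3m/\alpha$ and $f=1_{S^*}$. On $A$ we have $X_s\le q/\alpha\le\tau$ for all $s\le t$, and also $q(S^*)\le\tau$.

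Let $\phi_s(v)$ be the probability that an erasure-free frog alive at $v$ at time $s$ stops in $S^*$. Define $G_s$ by $e^{-G_s}=1-(1-1/e)\phi_s$. Then
$$G_t=f,\qquad e^{-G_s}=\alpha e^{-f}+\beta P'e^{-G_{s+1}},\qquad\langle u,G_0\rangle\ge(1-1/e)\,\pi^t(S^*)\ge\mu/4 .$$

For fixed $s<t$, the variables $Y_v=\alpha f(v)+\beta\langle W_{s,v},G_{s+1}\rangle$ are independent of each other and of the earlier erasures. Convexity gives $\mathbb Ee^{-Y_v}\le e^{-G_s(v)}$. Moreover,
$$\sum_vX_s(v)Y_v=\alpha\langle X_s,f\rangle+\langle X_{s+1},G_{s+1}\rangle .$$
By (5) with $c=X_s(v)/\tau$, the sequence
$$\exp\Big(-\frac1\tau\Big[\alpha\sum_{j<s}\langle X_j,f\rangle+\langle X_s,G_s\rangle\Big]\Big)\cdot1\{X_j\le\tau\text{ for all }j<s\}$$
is a supermartingale. It starts at a value at most $e^{-\mu/(4\tau)}$. On $A$, its value at time $t$ is $e^{-q(S^*)/\tau}\ge1/e$. Hence $\mathbb P(A)\le e^{1-\mu/(4\tau)}=\delta/2$. ∎

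**Process 2 (Capped Process).** For $\tau>0$, define
$$U_0=u,\qquad U_{s+1}=\beta\sum_vU_s(v)\,1\{U_s(v)\le\tau\}\,W_{s,v},\qquad U^\tau=\sum_{s\le t}U_s.$$

This is the fluid process with a frog discarded upon arrival at any $(s,v)$ where $U_s(v)>\tau$. Given the erasures, $U^\tau$ counts its expected visits, up to and including that arrival.

We have $U_s\le X_s$, and so $\alpha U^\tau\le q$. Frogs are therefore discarded only in $H_\tau=\{v:q(v)>\alpha\tau\}$. A frog that would stop in a set $S$ must make a counted visit to $S\cup H_\tau$. Hence
$$q(S)\le U^\tau(S)+q(H_\tau\setminus S)/\alpha\qquad\text{for every }S.\tag{6}$$

**Lemma 7 (Amplification).** *For $L\ge3$, put*
$$\rho=\frac1\alpha\prod_{j\ge1}\Big(1+\frac{16}p\,j(j+1)\,L\beta^j\Big).$$
*For every vertex $i$ and every $\tau>0$, we have $\mathbb Ee^{LU^\tau(i)/\tau}\le e^{L\rho\pi(i)/\tau}$. Moreover,*
$$\ln\rho\le\frac{(\ln L)^2}{2\ln(1/\beta)}+O\big(\ln L\cdot\ln(2\ln L)\big).\tag{7}$$

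*Proof.* In the standard model, the law of $W_{s,v}$ does not depend on $s$. Write $W_v$ for a variable with this law. We first claim that, for $0\le g\le B$,
$$\ln\mathbb Ee^{\langle W_v,g\rangle}\le(1+16B/p)\,P'g(v).\tag{8}$$
If $B\le w_v/4$, this follows from Lemma 2. Otherwise $d_v\le4w_v/p<16B/p$, and we use $\langle W_v,g\rangle\le d_vP'g(v)$.

Let $a_j=1/(j(j+1))$, so that $\sum_{j\ge1}a_j=1$. Define
$$F_0=L1_{\{i\}},\qquad F_j(v)=a_j\ln\mathbb E\exp\big(\beta\langle W_v,F_{j-1}\rangle/a_j\big),\qquad F=\sum_{j\ge0}F_j.$$
By induction, $0\le F_j\le L\beta^j$. So (8) gives
$$F_j\le\Big(1+\frac{16L\beta^j}{pa_j}\Big)\beta P'F_{j-1}.$$
Iterating yields $\langle u,F_j\rangle\le\alpha\rho L\,x_j(i)$. Summing over $j$ yields $\langle u,F\rangle\le L\rho\pi(i)$.

Hölder's inequality with weights $a_j$ gives
$$\ln\mathbb Ee^{\beta\langle W_v,F\rangle}\le\sum_{j\ge1}F_j(v)=F(v)-F_0(v).$$
Apply (5) at each vertex, with $c=U_s(v)1\{U_s(v)\le\tau\}/\tau$. Since $F-F_0\ge0$, we obtain
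$$\mathbb E\big[e^{\langle U_{s+1},F\rangle/\tau}\mid\text{erasures before time }s\big]\le e^{(\langle U_s,F\rangle-LU_s(i))/\tau}.$$
Iterating, and using $\langle U_t,F\rangle\ge LU_t(i)$, proves the moment bound.

For (7), let $b=\ln(1/\beta)$ and $J=\lceil(\ln L)/b\rceil$. For $j\le J$, the logarithm of the $j$-th factor of $\rho$ is at most $(\ln L-jb)_++O(\ln(2J))$. Also $\sum_{j\ge1}(\ln L-jb)_+\le(\ln L)^2/(2b)$. For $j>J$, use $\ln(1+z)\le\sqrt z$ and $L\beta^J\le1$. These terms total $O\big(\sum_{j>J}j\beta^{(j-J)/2}\big)=O(J)$. ∎

*Proof of Theorem 2.* We use one more elementary fact. If $Y\ge0$, $\mathbb Ee^Y\le e^y$ and $z\ge0$, then
$$\mathbb E(Y-y-z)_+\le e^{-y-z}\,\mathbb E(e^Y-1)\le ye^{-z}.\tag{9}$$

Take $m$ from Lemma 6, and put $h=m/(8k)$. Take $\rho$ from Lemma 7 with $L=C_1e^\Gamma$, where $C_1$ is a large constant. Let
$$\mathcal T=\{2^jm/\alpha:\ j\ge1\text{ an integer},\ 2^jm<4\}.$$
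Define three error terms:
$$\begin{aligned}
E_1&=\sum_i\big(\hat\pi_N(i)-2q(i)-h\big)_+,\\
E_2&=\sum_iq(i)\,1\{q(i)>h,\ \hat\pi_N(i)<q(i)/2\},\\
E_3&=\sum_{\tau\in\mathcal T}\sum_i\big(U^\tau(i)-\rho\pi(i)-\alpha\tau/64\big)_+.
\end{aligned}$$

Given the erasures, $N\hat\pi_N(i)$ is binomial, and the mean of $e^{N\hat\pi_N(i)}$ is at most $e^{2Nq(i)}$. So (9) gives $\mathbb EE_1\le2e^{-Nh}$. The Chernoff bound gives $\mathbb EE_2\le e^{-Nh/8}$. Lemma 7 and (9) give $\mathbb EE_3\le\log_2(4/m)\,\rho\,e^{-\alpha L/64}$.

We have $\ln(1/(m\delta))=O(e^\Gamma)$, and $\rho=O(e^{\alpha L/128})$ by (7). If $C_1$ and the constant $C$ in the theorem are large enough, the three expectations therefore sum to at most $\alpha m\delta/32$. Thus, with probability at least $1-\delta$,
$$E_1+E_2+E_3\le\alpha m/16,\qquad\text{and}\qquad q(S_0)>3m\ \text{ for some $k$-set }S_0 .$$
The rest of the argument is deterministic on this event.

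Let $\hat S$ be the output and $M=\hat\pi_N(\hat S)$. Then
$$M\ge\hat\pi_N(S_0)\ge\tfrac12(3m-kh-E_2)\ge m,\qquad q(\hat S)\ge\tfrac12(M-kh-E_1)\ge\tfrac{13}{32}M .$$
Since $m\le M\le1$, there is $\tau\in\mathcal T$ with $2M\le\alpha\tau<4M$. We will cap at the level $\sigma=\tau/k$. The bound on $\mathbb EE_3$ used only the number of caps, since Lemma 7 holds for every cap. We therefore take $E_3$, and the event above, with each cap $\tau\in\mathcal T$ replaced by $\tau/k$.

A vertex $v\in H_\sigma\setminus\hat S$ satisfies $q(v)>2M/k\ge2\hat\pi_N(v)$ and $q(v)>h$. Hence $q(H_\sigma\setminus\hat S)\le E_2$. By (6),
$$\tfrac{13}{32}M\le\rho\,\pi(\hat S)+\frac{k\alpha\sigma}{64}+E_3+\frac{E_2}\alpha\le\rho\,\pi(\hat S)+\frac M8 .$$
So $\pi(\hat S)\ge m/(4\rho)$. The theorem follows from (7), since $\ln L=\Gamma+O(1)$ and $\ln(\mu/m)=O(\Gamma)$. ∎

### B.4 Proof of Theorem 3

Call a vertex *absorbing* if its only out-edge is a loop. A *cell* consists of two absorbing vertices, its *target* and its *twin*, and $a$ *feeders* that each point to both. Take $k$ groups of $M$ cells. Put
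$$\Lambda_0=k\ln M+\ln(1/\delta),\qquad\gamma^2=\frac{(1-p^2)M\Lambda_0}{25\min(n,N)}.$$
For large $C$, the hypothesis gives $\gamma\le(1-p^2)/1200$.

Let $\sigma$ select one cell from each group, and let $S_\sigma$ be the set of their targets. Form a random graph as follows. Each feeder of a selected cell permanently loses its edge to the twin with probability $\gamma$, independently. Let $\mathbb P_\sigma$ be the joint law of this graph and the run. Let $\mathbb P_0$ be the law when no edge is deleted.

*PageRank.* Let $b_y$ be the number of edges deleted in the cell of a target $y$. Then
$$n\pi(y)=1+\beta(a+b_y)/2.$$
Every vertex outside $S_\sigma$ has $n\pi(v)\le1+\beta a/2$. It follows that $\beta/(2M)\le\mu\le1/M$, and that every $k$-set $\hat S$ satisfies
$$\mu-\pi(\hat S)\ge\frac\beta{2n}\sum_{y\in S_\sigma\setminus\hat S}b_y.\tag{10}$$
Only feeders with two edges have finite width, and it equals $1$. Hence $\kappa=1/(\alpha n)$.

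*Information.* Reveal the starting vertices of the frogs, and reveal $R_{0,v}$ for each occupied feeder $v$. Given these data, the law of the trajectories is the same under $\mathbb P_0$ and under every $\mathbb P_\sigma$.

Given the starting vertices, the revealed sets are independent. In an unselected cell, they have a law $\omega_0$ that gives probability $(1-p^2)/2$ to the outcome "target only". In a selected cell, they have the law $\omega_1$ that forces this outcome with probability $\gamma$ and otherwise follows $\omega_0$.

Write $J$ for the sum of the two Kullback–Leibler divergences between a pair of laws. Since $\omega_1\ge\omega_0/2$,
$$J(\omega_1,\omega_0)\le\sum\frac{(\omega_1-\omega_0)^2}{\min(\omega_0,\omega_1)}\le\frac{4\gamma^2}{1-p^2}.$$
The expected number of occupied feeders in selected cells is at most $\min(n,N)/M$. By the chain rule, the laws of the revealed data under $\mathbb P_\sigma$ and $\mathbb P_0$ satisfy $J\le4\Lambda_0/25$.

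*Testing.* Let $A_\sigma$ be the event $|\hat S\cap S_\sigma|>k/2$. For a fixed $k$-set and uniform $\sigma$, a union bound over its subsets bounds the probability of this overlap by $2^kM^{-k/2}\le M^{-k/3}$. So some $\sigma$ has
$$z_0:=\mathbb P_0(A_\sigma)\le M^{-k/3}\le1/4.$$
Suppose $z_1:=\mathbb P_\sigma(A_\sigma)\ge1-2\delta$. Data processing and $\delta\le1/16$ would then give
$$J\ge(z_1-z_0)\ln\frac{z_1(1-z_0)}{z_0(1-z_1)}\ge\frac12\ln\frac{M^{k/3}}{4\delta}\ge\frac{\Lambda_0}6 ,$$
a contradiction. Thus $|S_\sigma\setminus\hat S|\ge k/2$ with $\mathbb P_\sigma$-probability more than $2\delta$.

*Conclusion.* By the Chernoff bound, every $T\subseteq S_\sigma$ with $|T|\ge k/2$ has $\sum_{y\in T}b_y\ge\gamma ak/4$, except with probability $2^ke^{-\gamma ak/16}$. Since $n\le3kMa$, we have $\gamma^2ak\ge(1-p^2)\Lambda_0/75$, and therefore $\gamma ak/16\ge\Lambda_0$. The exceptional probability is thus at most $\delta$.

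By (10), with probability at least $\delta$ the loss is at least
$$\frac{\beta\gamma ak}{8n}\ge\frac{\beta\gamma}{24M}\ge c\sqrt{\mu\Lambda(1/N+\kappa)}.$$
The last step uses $\mu\le1/M$, $\Lambda=O(\Lambda_0)$ and $\kappa=1/(\alpha n)$. Some realization of the graph then has this loss with probability at least $\delta$. ∎

### B.5 Proof of Theorem 4

We build a component in which rare erasures steer many separate streams of frogs into one vertex of small PageRank. We then take enough copies for this to happen $k$ times.

*The component.* Put $K_0=1$. For $1\le j\le\ell$, put
$$K_j=4\cdot2^{\lceil j\log_2(1/\beta)\rceil}\in[4\beta^{-j},8\beta^{-j}],\qquad D_j=\lceil\beta^{j-\ell}\rceil .$$
Take a rooted tree with $K_j$ vertices at level $j$, in which each vertex at level $j-1$ has $K_j/K_{j-1}$ children. The root is absorbing. A vertex at level $j\ge1$ points to its parent and to $D_j-1$ absorbing vertices of its own. Let $V_0$ be the number of vertices so far, and let $\Pi=\prod_jD_j$. Then
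$$4\beta^{-\ell}\le V_0=1+\sum_{j=1}^\ell K_jD_j\le1+16\ell\beta^{-\ell},\qquad\Pi\ge\beta^{-\ell(\ell-1)/2}.$$
Choose a multiple $A$ of $K_\ell$ such that $B:=A\beta^{\ell+1}\ge4V_0\Pi$. Add $A$ feeders of out-degree one, divided equally among the vertices of level $\ell$.

Let $\xi=(p(1-p))^{V_0}$ and $M=\lceil\xi^{-2}\rceil$. The graph $G_\ell$ consists of $kM$ disjoint copies of the component, so $n=kM(A+V_0)$.

*PageRank.* A walk from a feeder reaches the root before stopping with probability $\beta^{\ell+1}/\Pi$. So every root $z$ satisfies
$$n\pi(z)\le B/\Pi+V_0\le2B/\Pi .$$
Every vertex $v$ at level $\ell$ satisfies $n\pi(v)\ge\alpha\beta A/K_\ell\ge\alpha B/8$. Each copy has total mass $1/(kM)$. Therefore
$$\frac{\alpha\beta^{\ell+1}}{16M}\le\frac{\alpha kB}{8n}\le\mu\le\frac1M.\tag{11}$$

*Tallies.* Consider a vertex at level $j\ge1$. Whatever the erasures, the fluid mass that reaches it from feeders is at most
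$$\frac{A\beta^{\ell-j+1}}{nK_j}\le\frac B{4n}.$$
The same bound holds for its own absorbing vertices. A feeder has $q(v)\le1/n$. So every vertex other than a root satisfies $nq(v)\le B/4+V_0\le B/2$.

Call a copy *lucky* if, for each $j\ge1$, every vertex at level $j$ keeps only its parent edge at time $\ell-j+1$. As $t>\ell$, the root $z$ of a lucky copy has $nq(z)\ge B$.

A vertex of out-degree $D$ keeps only a prescribed edge with probability at least $(p(1-p))^D$. So the copies are lucky independently, each with probability at least $\xi$. The expected number of lucky copies is at least $k/\xi\ge2k$. By Chebyshev's inequality, at least $k$ copies are lucky with probability at least $1-4\xi$.

For $N$ large enough, $\|\hat\pi_N-q\|_\infty<B/(4n)$ with probability at least $1-\xi$, uniformly in $t$ and in the erasures. So, with probability at least $1-5\xi$, the output consists only of roots. In that case (11) gives
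$$\mu_k(\hat\pi_N)\le\frac{2kB}{n\Pi}\le\frac{16\mu}{\alpha\Pi}.$$

Finally, $\ln M=\Theta(V_0)$, so (11) gives $\Gamma_0=\ell\ln(1/\beta)+O(\ln\ell)$. Hence
$$\ln\Pi\ge\frac{\ell(\ell-1)}2\ln\frac1\beta\ge\frac{\Gamma_0^2}{2\ln(1/\beta)}-O(\Gamma_0\ln\Gamma_0).\qquad∎$$
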